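# One Child per Latent Variable: Generic Identification of Non-binary Discrete Latent Causal Graphs up to Swap Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor rank methods recover the causal graph of discrete latent variables when each of them has three pure children. We determine what can be recovered when each has only one. The latent variables have a common number $r\ge3$ of states and follow an arbitrary DAG with generic probability tables. Each child may be of any data type, and depends on its parent through an unknown channel that is assumed only to be complete. We prove that two DAGs are generically indistinguishable exactly when they differ by Markov equivalence and by exchanging labels within certain explicitly described pairs of adjacent vertices. The latent Markov equivalence class is therefore always identified up to isomorphism. It is identified with its labels if, for example, the skeleton has no leaf and no induced diamond. Among all $r$-state models that fit the observed law, generic or not, the true class is the unique minimizer of an explicit graph score. We also determine which channels are identified and give a consistent estimator. The characterization fails for $r=2$.

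## 1. Introduction

Many variables of scientific interest, such as the stage of a disease or the level of a skill, are discrete and are recorded only through noisy indicators. Noise destroys the conditional independences on which causal discovery relies. A graph learned from the indicators is therefore, in general, not the graph of the variables behind them.

Two lines of research address this problem. The first asks for several indicators of each latent variable. Silva et al. (2006) use three pure children in linear models. Chen et al. (2024) do the same for discrete variables through the tensor rank condition, and Chen et al. (2025) extend it to mixed-type children under a completeness condition. Lee & Gu (2025) remove purity but still need repeated measurement. The second line allows one indicator per variable and restricts the model instead, to linear mechanisms (Zhang et al., 2017; Dai et al., 2022) or to trees (Katiyar et al., 2020; Casanellas et al., 2024).

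Most data sets measure each quantity once, and neither restriction can be taken for granted. This raises the question: with an arbitrary latent DAG, unknown nonparametric channels and one child per latent variable, how much of the graph does the observed law determine?

We show that, for generic tables and a common number $r\ge3$ of states, it determines almost everything that direct observation of the latent variables would. The only loss is an exchange of labels within certain adjacent pairs, and this loss is unavoidable. The proof replaces ranks by the tangent space of the model, from which the sinks of the graph can be recognized and removed one at a time.

Under these assumptions, we make three contributions.

1. We characterize graphically, for all DAGs, when two latent graphs define the same observable model (Theorem 3.6).
2. We compute the dimension of that model, and obtain a score whose minimizer identifies the true class (Theorems 3.5 and 4.2).
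3. We determine which channels are identified given the graph, and give a consistent estimator of the class (Theorem 4.4 and Proposition 4.5).

## 2. Discrete Latent Structure Models with One Child per Latent Variable

Let $G$ be a DAG on $V=\{1,\dots,n\}$, and let the latent variables $L_v$ take values in $\Omega=\{1,\dots,r\}$. Their law is

$$P_\theta(x)=\prod_{v\in V}\theta_v(x_v\mid x_{Pa(v)}),\qquad x\in\Omega^V .$$

**Definition 2.1 (One-child model).** An *$r$-state model on $G$* consists of probability tables $\theta$ and, for each $v$, a *channel*: probability measures $\mu_{v,1},\dots,\mu_{v,r}$ on an arbitrary measurable space. The observed vector $(X_1,\dots,X_n)$ has the law

$$\sum_{x}P_\theta(x)\,\mu_{1,x_1}\otimes\cdots\otimes\mu_{n,x_n}.$$

**Condition 2.2 (Completeness).** For each $v$, the measures $\mu_{v,1},\dots,\mu_{v,r}$ are linearly independent.

When all latent states have positive mass, this is Condition 3.3 of Chen et al. (2025).

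Let $\Theta_G$ be the affine space of complex tables with $\sum_{x_v}\theta_v(x_v\mid x_{Pa(v)})=1$. A property holds for *generic* $\theta$ if it holds outside a proper algebraic subset of $\Theta_G$ that depends only on $G$ and $r$. The excluded probability tables have Lebesgue measure zero. Channels are never assumed to be generic.

We write $G\equiv G'$ for Markov equivalence. The Markov blanket $Mb_G(u)$ consists of the parents of $u$, its children, and the other parents of its children. Given a topological order, $Mb_{<b}(u)$ is the blanket in the subgraph induced by the vertices before $b$. A *sink* is a vertex without children in $G$.

**Goal.** Describe exactly what the observed law reveals about $G$ when $\theta$ is generic and the channels are complete.

## 3. Graphical Criteria in One-Child Models

### 3.1. Background

The tensor rank test of $L_a\perp L_b\mid L_S$ uses two children of every variable in $S$ (Chen et al., 2025, Theorem 4.17), so it is unavailable here. With one child, the latent tensor is seen only up to an unknown change of basis in each coordinate.

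Let $\Gamma$ be the group of invertible complex $r\times r$ matrices whose columns sum to one. For $a=(a_1,\dots,a_n)$ write $aP=(a_1\otimes\cdots\otimes a_n)P$. The *observable model* of $G$ is the Zariski closure

$$Y_G=\overline{\{aP_\theta:\ a\in\Gamma^n,\ \theta\in\Theta_G\}} .$$

It is irreducible and $\Gamma^n$-invariant, and depends only on the Markov equivalence class of $G$. It also contains $aP_\theta$ when the $a_v$ have unit column sums but are singular.

*Example 3.1 (A loss of information).* For the chain $1\leftarrow2\to3$, the observed variables are independent given $L_2$. So $Y_G$ is the closure of the $r$-class mixtures of product laws. This set is symmetric in the three coordinates, and the middle vertex cannot be located.

### 3.2. General Results

**Definition 3.2 (Rigid and free vertices).** Fix a topological order. A vertex $b$ *exposes* its parent $u$ if $Mb_{<b}(u)\not\subseteq Pa(b)$. A vertex is *rigid* if some child exposes it, and *free* otherwise.

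Thus $u$ is free exactly when both of the following hold:

- $Pa(u)\subseteq Pa(b)$ for every child $b$ of $u$;
- any two children of $u$ are adjacent, and $m\to b$ implies $Pa(m)\subseteq Pa(b)$ for children $m,b$.

This does not depend on the order. The free vertices are the removable vertices of Mokhtarian et al. (2021).

**Definition 3.3 (Swap equivalence).** A pair $(u,w)$ is *pendant* in a DAG if $Pa(u)=\{w\}$, $w$ is rigid, and in some topological order no vertex after $u$ exposes $u$ or $w$. In particular, $u$ is free.

We write $G\approx G'$ if there are a DAG $H\equiv G$ and a set of disjoint pendant pairs of $H$, possibly empty, such that $G'\equiv\pi H$. Here $\pi$ exchanges the two labels in each pair.

*Example 3.4.* In Example 3.1, the pairs $(1,2)$ and $(3,2)$ are pendant. They remain pendant if we add a fourth vertex with parents $1,2,3$, although the graph then has no leaf. The DAG $1\to2\to4\leftarrow3\leftarrow1$ has no pendant pair, and neither has any DAG Markov equivalent to it.

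Define the score

$$\delta(G)=\sum_{v\in V}r^{|Pa(v)|}+r\cdot\#\{\text{rigid vertices of }G\}.$$

**Theorem 3.5 (Dimension).** *For $r\ge3$ and every DAG $G$, $\dim Y_G=(r-1)\,\delta(G)$.*

**Theorem 3.6 (Graphical criterion for equivalence).** *For $r\ge3$ and any DAGs $G,G'$ on $V$, we have $Y_G=Y_{G'}$ if and only if $G\approx G'$.*

*Proof sketch.* For each vertex $c$ we extract a linear space $\Lambda_c$ from the tangent space of $Y_G$. Its dimension tells whether $c$ can be made a sink, with one exception caused by leaves. For a sink, the tensors in $\Lambda_c$ that split off a coordinate reveal its parents, again up to leaves. Summing out a common sink of $G$ and $G'$ permits an induction. Full proofs are in Appendix B.

*Remark 3.7 (Three states are needed).* For $r=2$, two-class mixtures of three binary variables have full dimension $7$. The chain and the complete DAG on three vertices then have the same observable model, although their skeletons are not isomorphic.

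## 4. Application in Discrete Latent Structure Models

### 4.1. From Mixed-Type Observations to Tensors

The following lemma is a form of the discretization argument of Allman et al. (2009) and Chen et al. (2025, Proposition 4.2).

**Lemma 4.1.** *Consider an $r$-state model on $G$ with complete channels. There are simple functions $f_{v,i}$ with $\sum_if_{v,i}=1$ and $\int f_{v,i}\,d\mu_{v,j}=\mathbf 1\{i=j\}$. The tensor*

$$\mathcal T(x)=\mathbb E\prod_vf_{v,x_v}(X_v)$$

*equals $P_\theta$ under this model. Under any $r$-state model on a DAG $G'$, it lies in $Y_{G'}$.*

*Proof.* By completeness, the vectors $(\mu_{v,j}(E))_j$ span $\mathbb R^r$ as $E$ ranges over the measurable sets. This gives $f_{v,1},\dots,f_{v,r-1}$, and we let $f_{v,r}$ be one minus their sum. Under a model $(\theta',\mu')$ we have $\mathcal T=aP_{\theta'}$, where $a_v(i,j)=\int f_{v,i}\,d\mu'_{v,j}$ has unit column sums. ∎

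The number of states is also visible. Let $E_v$ be the span of the measures $\mathbb E[h(X_{-v})\mathbf 1\{X_v\in\cdot\}]$, with $h$ bounded. In every model, $E_v\subseteq\operatorname{span}_j\mu_{v,j}$. If the channels are complete, $\theta$ is generic and $v$ is not isolated, then equality holds by Lemma B.1(a). So $r=\max_v\dim E_v$ whenever $G$ has an edge.

### 4.2. Structure Learning

**Theorem 4.2 (Identification of the latent graph).** *Let $r\ge3$ and let $G$ be any DAG.*

*(a) Take a model on $G$ with generic tables and complete channels. Suppose an $r$-state model on $G'$, with arbitrary tables and channels, has the same observed law. Then $\delta(G')\ge\delta(G)$, with equality if and only if $G'\approx G$.*

*(b) If the second model also has generic tables and complete channels, then $G'\approx G$.*

*(c) Conversely, let $G'\approx G$. There is a nonempty open set of models on $G$, with $r$-valued observations, whose observed laws also arise from models on $G'$ with positive tables and complete channels.*

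A *diamond* is the complete graph on four vertices with one edge removed.

**Corollary 4.3.** *In the setting of Theorem 4.2(b), $G'$ is Markov equivalent to a relabeling of $G$. If the skeleton of $G$ has no vertex of degree one and no induced diamond, then $G'\equiv G$.*

**Theorem 4.4 (Identification of channels).** *Let $r\ge3$, and take a model on $G$ with generic tables and complete channels. Among all $r$-state models on $G$, the observed law determines the channel of $u$ up to a permutation of the states if and only if $u$ is rigid.*

For real-valued observations, continuous or discrete, Theorem 4.2 gives an estimator that needs no choice of cut points.

**Algorithm 1 (Minimum-score search).** The input is $r$ and $N$ independent observations.

1. Accept a DAG $G'$ if some $r$-state model on $G'$ has a joint distribution function within $N^{-1/3}$ of the empirical one in the supremum norm.
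2. Return an accepted DAG with the smallest $\delta$, or any DAG if none is accepted.

**Proposition 4.5 (Consistency).** *Let $r\ge3$, and let real-valued data come from a model on $G$ with generic tables and complete channels. Almost surely, for all large $N$, Algorithm 1 returns a DAG $\widehat G\approx G$.*

*Remark 4.6 (Several children and unknown clusters).* Suppose $L_v$ has further complete pure children. Give each of them its own latent parent, a copy of $L_v$ attached to $v$ as a sink, and call the enlarged DAG $G^+$. The resulting latent tensor lies in the $\Gamma^n$-orbit of the one obtained from any invertible tables at the new sinks. The exceptional set in the proof of Theorem 4.2 depends only on this orbit. Hence parts (a) and (b) apply to $G^+$ for generic $\theta$. They therefore cover all pure measurement models with at least one child per latent variable, without knowledge of the clusters.

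## 5. Conclusion

For generic latent Bayesian networks with a common number $r\ge3$ of states, one complete pure child per variable identifies the graph exactly up to swap equivalence. Binary variables, unequal numbers of states and children with several parents are not covered. Algorithm 1 is consistent, but we make no claim about its running time or sample complexity.

## A. Related Works

**Noisy trees.** The closest results are those of Katiyar et al. (2020) and Casanellas et al. (2024), who identify a tree up to exchanging leaves with their neighbors. The leaf exchange comes from this literature. Theorem 3.6 treats all DAGs, including dense ones with no small separator, and Example 3.4 shows that leaves are then not the only ambiguity.

**Discrete latent variable models.** Kivva et al. (2021) assume an oracle for the mixture components. Gu (2022) studies binary latent variables with two pure children. Lee & Gu (2025) and Zhang et al. (2026) allow children with several parents, under conditions on the measurement graph. Lee & Gu also show that three children are necessary in their setting. That statement concerns all components of a binary model, so it does not conflict with a generic result about the graph.

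**Algebraic tools.** Comparing irreducible varieties to identify a graph is standard in phylogenetics (Allman & Rhodes, 2006). Computing the dimension of a latent variable model as a Jacobian rank goes back at least to Geiger et al. (1996).

## B. Proofs

**Notations.** Throughout, $r\ge3$, $\theta$ is generic, $P=P_\theta$, and a topological order is fixed. No marginal of $P$ has a zero entry, so conditionals are defined as ratios.

- For a tensor $\tau$, the marginals $\tau_{<b}$ and $\tau_{\le b}$ sum out the later coordinates.
- The configuration $x^{u\to y}$ is $x$ with $x_u$ replaced by $y$.
- A matrix with subscript $u$ acts on coordinate $u$, so $(B_uP)(x)=\sum_yB_u(x_u,y)P(x^{u\to y})$.
- $Z\subset\mathbb C^r$ is the space of vectors with sum zero.
- $\mathfrak g$ is the space of matrices with zero column sums. Such a matrix is determined by its off-diagonal entries.
- When a vertex $b$ is under discussion, $S=Pa(b)$ and $R$ is the set of the other vertices before $b$.

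A matrix of rational functions attains its largest rank generically. One parameter value, which need not be a probability table, therefore proves a generic lower bound on a rank. There are finitely many orders and subgraphs, so all generic conclusions may be assumed at once.

### B.1. Generic Properties of the Latent Law

**Lemma B.1.** *Let $A$ be an ancestral set, and take blankets in $G[A]$.*

*(a) If $z\in Mb(s)$, then for every value of the other coordinates, the $r\times r$ matrix obtained from $P_A$ by varying $x_s,x_z$ is invertible.*

*(b) The vectors $P_A(x_s=\cdot\mid x_{Mb(s)})$ are distinct for distinct $x_{Mb(s)}$.*

*Proof.* Make all tables uniform except one. If $s,z$ are adjacent, let the table of the child be proportional to $1+\mathbf 1\{x_s=x_z\}$. Otherwise they have a common child $m$ with a given value $j$. Put $\theta_m(j\mid\cdot)=(1+\mathbf 1\{x_s=x_z\})/4$ and spread the remaining mass evenly. In both cases the matrix is a nonzero multiple of $I+\mathbf 1\mathbf 1^\top$, which proves (a).

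For (b), choose a vertex $z$ at which the two configurations differ, adjacent to $s$ if possible. If this is impossible, the configurations agree at all children of $s$. The same tables then give different conditionals. ∎

For $u\in S$, $x\in\Omega^S$ and $y\ne x_u$, define a vector indexed by $x_R$:

$$d_{u,y}(x)=P_S(x^{u\to y})\,\big[P(x_R\mid x^{u\to y})-P(x_R\mid x)\big].$$

**Lemma B.2.** *If $b$ does not expose $u$, then $d_{u,y}(x)=0$. If it does, the vectors $d_{u,y}(x)$, $y\ne x_u$, are linearly independent and have no zero entry. If $b$ exposes distinct $u,u'$, then $d_{u,y}(x)$ and $d_{u',y'}(x)$ are linearly independent.*

*Proof.* If $u$ is not exposed, the ratio $P_{<b}(x_R,x^{u\to y})/P_{<b}(x_R,x)$ does not depend on $x_R$, so the two conditionals agree. If $u$ is exposed, Lemma B.1(a) makes the $r$ vectors $P(x_R\mid x^{u\to y})$ independent, and hence also their differences from $P(x_R\mid x)$.

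Permuting the states of a variable is an automorphism of $\Theta_G$. If one entry of $d_{u,y}(x)$ vanished identically, permuting states in $R$ would make all entries vanish.

Finally, suppose $d_{u,y}(x)$ and $d_{u',y'}(x)$ were identically parallel. Exchange the state $y$ of $u$ with a third state $y''\notin\{x_u,y\}$. This fixes $d_{u',y'}(x)$, so $d_{u,y''}(x)$ is also parallel to it. That contradicts the independence just proved. ∎

### B.2. Proof of Theorem 3.5

Let $T_G$ be the image of the differential of $\theta\mapsto P_\theta$. The image of the differential of $(\theta,a)\mapsto aP_\theta$ is $aT$, where

$$T=T_G+\sum_u\mathfrak g_uP .$$

Define

$$D_b\tau=\tau_{\le b}-\theta_b\,\tau_{<b},\qquad N_b\tau=D_b\tau-P(x_R\mid x_S)\sum_{x_R}D_b\tau .$$

The conditionals $P(x_b\mid x_{<b})$ are local coordinates on tensors of total mass one, and their differentials are $D_b\tau/P_{<b}$. Hence a tensor $\tau$ of total mass zero lies in $T_G$ exactly when, for every $b$,

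$$D_b\tau=\varphi_b(x_b,x_S)\,P_{<b}\quad\text{for some function }\varphi_b. \tag{1}$$

Condition (1) is equivalent to $N_b\tau=0$.

Let $B_u\in\mathfrak g$. If $u>b$ or $u\in R$, then $D_b(B_uP)=0$. If $u=b$, then $D_b(B_bP)=(B_b\theta_b)P_{<b}$. So only parents of $b$ contribute to $N_b$. Write $\beta(x)=\theta_b(\cdot\mid x)$. For each $x\in\Omega^S$, direct substitution gives the following array in $(x_R,x_b)$:

$$N_b\Big(\sum_uB_uP\Big)(x)=\sum_{u\in S}\sum_{y\ne x_u}B_u(x_u,y)\;d_{u,y}(x)\otimes\big(\beta(x^{u\to y})-\beta(x)\big). \tag{2}$$

**Lemma B.3.** *Fix vertices $b,c$ and a state $i$. Suppose (2) vanishes at every entry with $x_c=i$, or at every entry if $c>b$. Then $B_u=0$ for each $u\ne c$ exposed by $b$. If $b$ exposes $c$, then also $B_c(i,y)=0$ for all $y\ne i$.*

*Proof.* The hypothesis is a linear system in exactly the off-diagonal entries named in the conclusion. The vectors $d_{u,y}$ do not depend on $\theta_b$. So it suffices to keep the earlier tables generic and find one $\theta_b$ for which the system is injective. Call a configuration *unanimous* if all its coordinates are equal.

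*Case 1: $c\notin S\cup\{b\}$.* Put $\beta(j,\dots,j)=e_j$, and put $\beta(x)=\bar e:=\mathbf 1/r$ for all other $x$.

If $|S|=1$, the vectors $e_y-e_{x_u}$ in (2) are independent, so each term vanishes separately.

If $|S|\ge2$, evaluate (2) at $x=(j,\dots,j)^{u\to l}$ with $l\ne j$. One term is $B_u(l,j)\,d_{u,j}(x)\otimes(e_j-\bar e)$. There is at most one other term, which occurs when $|S|=2$ and has second factor $e_l-\bar e$. These two factors are independent because $r\ge3$.

In both situations the coefficient of each exposed $u$ vanishes, since its vectors $d_{u,y}(x)$ have no zero entry.

*Case 2: $c\in S\cup\{b\}$.* Let $S'=S\setminus\{c\}$. Let $\gamma$ be an injective function on $\Omega^{S'}$ if $|S'|\le1$, and the indicator of unanimity otherwise. If $c=b$, put $\theta_b(i\mid x)=\gamma(x)$. If $c\in S$, put $\theta_b(1\mid x)=\gamma(x_{S'})$ and $\theta_b(2\mid x)=x_c$. The remaining entries restore the normalization.

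Consider the value of $x_b$ that carries $\gamma$. If $|S'|=1$, the independence of the vectors $d_{u,y}(x)$ gives $B_u=0$. If $|S'|\ge2$, take $x_{S'}=(j,\dots,j)^{u\to l}$. The equation contains $B_u(l,j)d_{u,j}(x)$ and at most one other term, which belongs to a different parent. Lemma B.2 gives $B_u(l,j)=0$.

Finally, if $c\in S$, the entries with $x_b=2$ give $\sum_{y\ne i}(y-i)B_c(i,y)d_{c,y}(x)=0$. If $c$ is exposed, all these coefficients vanish. ∎

By (2) and Lemma B.2, $\mathfrak g_uP\subseteq T_G$ for free $u$. By Lemma B.3 with $c=b$, if $\sum_{u\text{ rigid}}B_uP\in T_G$ then every $B_u$ is zero. Hence every $\tau\in T$ has a unique expression

$$\tau=\sigma+\sum_{u\text{ rigid}}B_uP,\qquad\sigma\in T_G,\ B_u\in\mathfrak g. \tag{3}$$

Since $\dim T_G=(r-1)\sum_vr^{|Pa(v)|}$ and $\dim\mathfrak g=r(r-1)$, the theorem follows. ∎

We have also shown that $u$ is free exactly when $\mathfrak g_uP\subseteq T_G$. Markov equivalent DAGs therefore have the same rigid vertices.

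### B.3. Recognizing Sinks

Call $c$ a *potential sink* of $G$ if it is a sink of some DAG Markov equivalent to $G$. Define

$$\Lambda_c=\{t\in\mathbb C^{\Omega^{V\setminus\{c\}}}:\ \omega\otimes t\in T\text{ for all }\omega\in Z\},$$

where $\omega$ occupies coordinate $c$.

**Lemma B.4.** *(a) If $c$ is a sink, then $\Lambda_c$ consists of all tensors $\varphi(x_{Pa(c)})P_{V\setminus\{c\}}$, and has dimension $r^{|Pa(c)|}$.*

*(b) If $\dim\Lambda_c$ is a power of $r$, then either $c$ is a potential sink, or $c$ is rigid and $\dim\Lambda_c=r$.*

*Proof.* **Step 1: the other channels do not contribute.** Let $t\in\Lambda_c$, and expand $\omega\otimes t$ by (3). The matrices $B_u^\omega$ are linear in $\omega$.

Suppose $\omega_i=0$. If $b<c$, then $N_b(\omega\otimes t)=0$ because $\omega$ sums to zero. If $b\ge c$, then $D_b(\omega\otimes t)$ has the factor $\omega(x_c)$, and its sum over $x_R$ is zero when $c\in R$. So $N_b(\omega\otimes t)$ vanishes wherever $x_c=i$, and Lemma B.3 applies.

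The vectors with a zero coordinate span $Z$. It follows that $B_u^\omega=0$ for all $\omega$ and all rigid $u\ne c$. If $c$ is rigid, it also follows that $B_c^\omega(i,y)=\omega_im_{iy}$ for $y\ne i$, with constants $m_{iy}$.

Put $\Lambda^\circ=\{t:Z\otimes t\subseteq T_G\}$. If $c$ is free, we have shown that $\Lambda_c=\Lambda^\circ$.

**Step 2: rigid $c$.** Let $b$ be the last child that exposes $c$, and fix $x_{S\setminus\{c\}}$. The slice $x_c=y$ of $P_{\le b}$ is $p_y\otimes\beta_y$, with $p_y$ indexed by $x_R$ and $\beta_y$ by $x_b$. By Lemma B.1(a), the $p_y$ are independent and the $\beta_y$ form a basis. By (1), the slice $x_c=i$ of $\sigma_{\le b}$, for $\sigma\in T_G$, lies in $\mathbb C^{\Omega^R}\otimes\beta_i+p_i\otimes\mathbb C^r$.

Write $t_{\le b}=\sum_yq_y\otimes\beta_y$. Taking the slice $x_c=i$ of the expansion, with $\omega_i=1$, gives

$$q_y\in m_{iy}\,p_y+\mathbb C\,p_i\qquad(y\ne i).$$

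There are at least two choices of $i\ne y$. Hence $m_{iy}=m_y$ does not depend on $i$, and $q_y=m_yp_y$.

Put $\tilde t=t-\sum_ym_yP(x_c=y,\cdot)$, so that $\tilde t_{\le b}=0$. Passing from $t$ to $\tilde t$ subtracts $\omega m^\top$ from $B_c^\omega$, which leaves zero. Thus $\Lambda_c$ is the sum of the $r$-dimensional span of the slices of $P$ and the space $\{t\in\Lambda^\circ:t_{\le b}=0\}$.

**Step 3: an upper bound.** Let $t\in\Lambda^\circ$. Equation (1) at $c$ shows that $t_{<c}=\varphi(x_{Pa(c)})P_{<c}$ for some $\varphi$.

Now let $b>c$ be any vertex and suppose $t_{<b}=0$. Then (1) reads $\omega\otimes t_{\le b}=\varphi_bP_{<b}$, where $\varphi_b$ sums to zero over $x_b$.

- If $c\notin S$, a nonzero $\omega$ with a zero coordinate forces $\varphi_b=0$, so $t_{\le b}=0$.
- If $c\in S$, take $\omega_1=1$. Then $t_{\le b}$ is determined by $\varphi_b$ at $x_c=1$, which allows at most $(r-1)r^{|S|-1}$ dimensions.

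Let $b_1<\dots<b_\ell$ be the children of $c$ that come after every child exposing $c$. Put $k_j=|Pa(b_j)|$. Put $k_0=|Pa(c)|$ if $c$ is free, and $k_0=1$ if $c$ is rigid. Filtering by the first nonzero marginal gives

$$\dim\Lambda_c\le r^{k_0}+\sum_{j=1}^{\ell}(r-1)r^{k_j-1}. \tag{4}$$

For a sink, varying $\theta_c$ produces all the tensors in (a), and (4) shows that there are no others.

**Step 4: proof of (b).** If $\ell=0$, then $c$ is a sink, or it is rigid with $\dim\Lambda_c=r$. Let $\ell\ge1$. Since no $b_j$ exposes $c$,

$$Pa(b_1)\supseteq Pa(c)\cup\{c\},\qquad Pa(b_{j+1})\supseteq Pa(b_j)\cup\{b_j\}. \tag{5}$$

If $c$ is rigid, then $Pa(b_1)$ contains $c$, an exposing child, and a member of the blanket that precedes this child. So $k_1\ge k_0+2$ in that case. The right side of (4) is therefore at most $r^{k_\ell}$, with equality only if $c$ is free and all inclusions in (5) are equalities.

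For a lower bound, put $b=b_\ell$ and let $\psi(x_b,x_{S\setminus\{c\}})$ sum to zero over $x_b$. Define

$$t=\psi\cdot P_{<b}(x^{c\to1})\prod_{v>b}\theta_v ,$$

which does not involve $x_c$. The ratio $P_{<b}(x^{c\to1})/P_{<b}(x)$ depends only on $x_S$. So $\omega\otimes t$ arises from a variation of $\theta_b$, and $t\in\Lambda_c$. Hence $\dim\Lambda_c\ge(r-1)r^{k_\ell-1}>r^{k_\ell-1}$.

If the dimension is a power of $r$, it must equal $r^{k_\ell}$. Then $c$ is free and (5) holds with equality. Reversing an edge $c\to b$ with $Pa(b)=Pa(c)\cup\{c\}$ preserves Markov equivalence (Chickering, 1995). Reversing $c\to b_1,\dots,c\to b_\ell$ in turn makes $c$ a sink. ∎

The next lemma handles the exceptional case of (b).

**Lemma B.5.** *For distinct $c,w$, consider the space of pairs of $r\times r$ matrices with $h_cP=h'_wP$. If $c$ is a sink with $Pa(c)=\{w\}$, it has dimension at least $r$. If $c$ and $w$ are both rigid, it has dimension one.*

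*Proof.* In the first case, let $K$ be the invertible matrix $\theta_c$. Take any diagonal $h'$ and put $h=Kh'K^{-1}$.

In the second case, let $b$ be the last vertex that is a child of $c$ or $w$. It comes after both, and by symmetry we may assume $w\to b$. There is a vertex $z\in Mb_{<b}(c)\setminus\{w\}$. This is immediate if $b$ exposes $c$. If an earlier child exposes $c$, then $Mb_{<b}(c)$ has at least two elements.

Every solution satisfies $h_cP_{\le b}=h'_wP_{\le b}$, and the pairs $(\lambda I,\lambda I)$ are always solutions. It suffices to find one $\theta_b$ for which this system has no others. Take $\theta_b=\mathbf 1\{x_b=x_w\}$. The entries with $x_b\ne x_w$ force $h'$ to be diagonal. The remaining entries give $h_cP_{<b}=h'(x_w,x_w)P_{<b}$. Lemma B.1(a), applied to $c$ and $z$, gives $h=h'(x_w,x_w)I$ for every $x_w$. ∎

### B.4. Proof of Theorem 3.6: Sufficiency

**Lemma B.6.** *Let $g$ act by elements of $\Gamma$ on a set $C$ of vertices before $b$. Suppose $C\cap S=\emptyset$, or $C\subseteq S$ and $b$ exposes no vertex of $C$. Then $(gP)(x_b\mid x_{<b})$, where defined, depends only on $x_b$ and $x_S$. This holds for all $\theta$.*

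*Proof.* In the first case $g$ commutes with multiplication by $\theta_b$. In the second, let $q$ be the product of the tables before $b$ that involve a variable of $C$. It is a function of $x_S$, and the conditional equals $g(\theta_bq)/g(q)$. ∎

Let $u$ be free and let $g_u\in\Gamma$ be near $I$. Applying $g_u$ leaves the tables before $u$ unchanged and replaces $\theta_u$ by $g_u\theta_u$. Lemma B.6 covers the later vertices. Hence

$$g_uP_\theta=P_{\theta'}\quad\text{for some }\theta'\in\Theta_G\text{ that depends holomorphically on }g_u. \tag{6}$$

Now let $(u,w)$ be pendant in $H$, with an order as in Definition 3.3. Let $K$ be the matrix $\theta_u$. Let $g$ act by $K^{-1}$ at $u$ and by $K$ at $w$. Then

$$P_{\le u}=K(x_u,x_w)P_{<u}(x),\qquad gP_{\le u}=K(x_w,x_u)P_{<u}(x^{w\to x_u}).$$

So $gP_{\le u}$ is $P_{\le u}$ with the two labels exchanged. A later vertex exposes neither $u$ nor $w$, so it has both or neither as parents. By Lemma B.6, $gP$ factorizes on the relabeled graph whenever its conditionals are defined.

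Given several disjoint pendant pairs, let $\theta^0$ have a positive invertible table at each of their first members, and uniform tables elsewhere. For real $\theta$ near $\theta^0$, the transformations can be applied successively and keep the tensor positive. We obtain a real $g(\theta)\in\Gamma^n$, continuous in $\theta$, such that

$$g(\theta)P_\theta\text{ is a positive law that factorizes on }\pi H. \tag{7}$$

These $\theta$ are Zariski dense, so $Y_H\subseteq Y_{\pi H}$. The two varieties are irreducible of equal dimension, and hence equal. ∎

### B.5. Proof of Theorem 3.6: Necessity

Call $Q=aP_\theta$ a *regular presentation* if $\theta$ is generic, $a\in\Gamma^n$, and $Q$ is a smooth point of $Y_G$. At such a point $T_QY_G=aT$, and the parametrization is a submersion onto $Y_G$. Since $a_cZ=Z$,

$$\Lambda_c(Q):=\{t:Z\otimes t\subseteq T_QY_G\}=\Big(\bigotimes_{v\ne c}a_v\Big)\Lambda_c .$$

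The left side depends only on $Q$ and on the variety. The dimension in Lemma B.5 also depends only on $Q$, by conjugation.

Let $Y_G=Y_{G'}=Y$. By Chevalley's theorem, all points of some nonempty Zariski open set $Y^\circ\subseteq Y$ have regular presentations on both graphs. We prove $G\approx G'$ by induction on $n$. The case $n=1$ is trivial.

We use one elementary fact, which follows from Definition 3.2 after directing the edge as $w\to s$ and placing $s$ last. If $Mb(s)=\{w\}$, then $s$ is free, and $w$ is rigid unless $\{s,w\}$ is a connected component.

**Case A: $G$ and $G'$ have a common potential sink $c$.** We prove $G'\equiv\pi H$, with the additional properties that $c$ is a sink of $H$ and $\pi(c)=c$.

We may assume that $c$ is a sink of both graphs, with parent sets $U$ and $U'$. Summing over $x_c$ gives $Y_{G-c}=Y_{G'-c}$. Adding the same sink to Markov equivalent DAGs preserves equivalence. By induction we may therefore assume

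$$G-c=H_0,\qquad G'-c=\pi H_0,$$

where $\pi$ exchanges disjoint pendant pairs of $H_0$. Choose $Y^\circ$ for these two graphs. The vertices moved by $\pi$ are exactly those that are rigid in one of $H_0,\pi H_0$ and free in the other.

*Step 1: directions that split off.* For $s\ne c$, let $F_s(Q)$ be the set of lines $\mathbb C\xi\subseteq\mathbb C^r$ such that $\Lambda_c(Q)$ contains a nonzero tensor $\xi\otimes t$, with $\xi$ in coordinate $s$. Put $M=Mb_{H_0}(s)$ and $P_0=P_{V\setminus\{c\}}$. There are four types.

| Type | Condition | $F_s(Q)$ |
|---|---|---|
| I | $s\in U$, $M\subseteq U$ | all lines |
| II | $s\in U$, $M\not\subseteq U$ | the $r$ lines of the columns of $a_s$ |
| III | $s\notin U$, $M\subseteq U$ | the $r^{\lvert M\rvert}$ lines of the vectors $a_sP_0(x_s=\cdot\mid x_M)$ |
| IV | $s\notin U$, $M\not\subseteq U$ | empty |

To verify the table, take $a=I$. By Lemma B.4(a), the tensors in question are $\varphi(x_U)P_0$.

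- In type I, choose $\varphi=\xi(x_s)/P_0(x_s\mid x_M)$.
- In type III, every nonzero fiber in coordinate $s$ is proportional to some $P_0(x_s=\cdot\mid x_M)$. Indicators of $x_M$ realize each of these lines, and they are distinct by Lemma B.1(b).
- In types II and IV, choose $z\in M\setminus U$, and fix all coordinates except $x_s,x_z$ so that the slice is nonzero. By Lemma B.1(a), the slice is a diagonal matrix times an invertible matrix. In type IV the diagonal matrix is scalar, so the slice cannot have rank one. In type II, rank one forces a single nonzero row, so $\xi$ is a multiple of a coordinate vector. Indicators of $x_s$ realize all $r$ of these lines.

The same table, with $U'$ and $\pi H_0$, describes the same sets $F_s(Q)$.

*Step 2: directions that cannot move.* Call $s$ *stationary* if $F_s(Q)$ is constant along every germ of a holomorphic curve in $Y^\circ$ on which the marginal $Q_{V\setminus\{c\}}$ is constant. This property depends only on $Y^\circ$. We claim:

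1. A vertex of type II is stationary if and only if it is rigid in $H_0$.
2. A vertex of type III with $M=\{w\}$ is stationary if $w$ is rigid in $H_0$.

Such a curve lifts locally to regular presentations. Differentiate its constant marginal and apply (3) to $H_0$. This shows that $a_v$ is constant for every $v$ that is rigid in $H_0$, which proves the "if" part of claim 1.

For claim 2, the marginal $Q_{sw}=a_sP_{sw}a_w^\top$ and the matrix $a_w$ are constant. So are the columns of $a_sP_{sw}$, and their lines form $F_s$.

If $s$ is free in $H_0$, take a nonconstant curve $g_s$ through $I$. By (6), we may replace $P_0$ by $g_sP_0$ and $a_s$ by $a_sg_s^{-1}$, keeping $\theta_c$. The marginal is constant, while the columns of $a_s$ move. They have sum one, so their lines move too. This completes claim 1. Both claims also hold for $G'$.

*Step 3: comparing the parent sets.* Let $s\in U'\setminus U$. By the table, $s$ has type II in $G'$, and type III in $G$ with $Mb_{H_0}(s)=\{w\}$ for some $w\in U$. There are two possibilities.

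- The vertex $w$ is rigid in $H_0$. Then $s$ is stationary, so it is rigid in $\pi H_0$. It is free in $H_0$, so $(s,w)$ is one of the pairs of $\pi$. In particular, $s$ is a sink of $H_0$.
- The vertex $w$ is free in $H_0$. Then $\{s,w\}$ is a component of $H_0$, and $\pi$ fixes both vertices.

In either case $Mb_{\pi H_0}(w)=\{s\}\subseteq U'$. The vertex $w$ has type II in $G$, so it cannot have type I in $G'$. Hence $w\in U\setminus U'$. By the symmetric argument, every vertex of $U\setminus U'$ arises in this way.

Next let $(u,w)$ be a pair of $\pi$ that does not arise in this way, so $U$ and $U'$ agree on it. Suppose $s\in\{u,w\}\cap U$ had type II in $G$. It would then have type II in $G'$ as well. It is rigid in exactly one of $H_0,\pi H_0$, which contradicts claim 1. So every such $s$ has type I. As $u$ and $w$ are adjacent, both or neither lie in $U$, and $c$, placed last, exposes neither.

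*Step 4: conclusion.* Direct each two-vertex component found in Step 3 as $w\to s$, and add $(s,w)$ to $\pi$. This changes neither Markov equivalence class. Let $H$ be the resulting $H_0$ together with the sink $c$, with parents $U$. Then $H\equiv G$ and $\pi U=U'$, so $\pi H\equiv G'$.

It remains to check that all pairs are pendant in $H$. In a pair $(s,w)$ with $s\in U'\setminus U$, the vertex $s$ is a sink of $H$ and can be placed last, and $w$ is rigid because it also has the child $c$. For any other pair, append $c$ to an order that makes the pair pendant in $H_0$.

**Case B: there is no common potential sink.** Let $c$ be a sink of $G'$. Then $\dim\Lambda_c(Q)$ is a power of $r$. By Lemma B.4, $c$ is rigid in $G$ and has a single parent $w$ in $G'$.

By Lemma B.5, $w$ is not rigid in $G$. Let $G''$ be $G'$ with the labels $c,w$ exchanged. Either $\{c,w\}$ is a component of $G'$ or $(c,w)$ is pendant in $G'$, so $Y_{G''}=Y$. Now $w$ is a sink of $G''$, and Lemma B.4 makes it a potential sink of $G$. It is therefore not a potential sink of $G'$. Hence $\{c,w\}$ is not a component, and $c$ is rigid in $G''$.

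Case A, applied to $G$, $G''$ and $w$, gives $G''\equiv\pi H$ with $H\equiv G$. Here $w$ is a sink of $H$ and $\pi(w)=w$. The vertex $c$ is rigid in both $H$ and $\pi H$, so $\pi(c)=c$. Thus $Pa_H(w)=\{c\}$, and $(w,c)$ is a pendant pair of $H$ disjoint from the pairs of $\pi$. Adding it to $\pi$ gives $G\approx G'$. ∎

### B.6. Proof of Theorem 4.2

Exclude those $\theta$ for which $P_\theta\in Y_{G'}$ for some $G'$ with $Y_G\not\subseteq Y_{G'}$. For each such $G'$ this is an algebraic condition. It is proper, since otherwise $\Gamma^n$-invariance would give $Y_G\subseteq Y_{G'}$. There are finitely many $G'$.

In (a), Lemma 4.1 gives $P_\theta\in Y_{G'}$, so $Y_G\subseteq Y_{G'}$. Theorem 3.5 gives $\delta(G)\le\delta(G')$. By irreducibility, equality holds exactly when $Y_G=Y_{G'}$, and Theorem 3.6 applies. Part (b) follows by using (a) in both directions.

For (c), use (7). Choose invertible positive stochastic matrices $a_v$ close to $\mathbf 1\mathbf 1^\top/r$. Since $\mathbf 1^\top g_v^{-1}=\mathbf 1^\top$, the matrices $a_vg_v^{-1}$ are also positive, stochastic and invertible. The identity $aP=(ag^{-1})(gP)$ gives the second model. All conditions on $(\theta,a)$ are open. ∎

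### B.7. Proof of Corollary 4.3

The first statement follows from Definition 3.3. For the second, let $(u,w)$ be pendant in some $H\equiv G$. If $u$ has no child, it has degree one.

Suppose $u$ has a child $b$. The vertex $w$ is exposed by $u$ or by an earlier vertex, so $w$ has a neighbor $z$ before $u$. This $z$ is not adjacent to $u$. Since $b$ exposes neither $u$ nor $w$, its parents include $u,w,z$. These four vertices induce a diamond. ∎

### B.8. Proof of Theorem 4.4

Let $u$ be free, and let $K\ne I$ be a stochastic matrix near $I$. By (6), $K_u^{-1}P$ is a positive law on $G$. Replacing $\mu_{u,j}$ by $\sum_iK(i,j)\mu_{u,i}$ restores the observed law. The new channel is complete and is not a permutation of the old one.

Now let $b$ expose $u$. Sum out the vertices after $b$, so that $b$ is a sink and $u$ has type II. In every regular presentation of $Q$, the columns of $a_u$ are the vectors of sum one on the lines of $F_u(Q)$.

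Extend the parametrization to all matrices with unit column sums. Its domain $\mathcal P$ is irreducible, and every component of a fiber has dimension at least $\dim\mathcal P-\dim Y_G$. The non-regular presentations form a proper closed subset of $\mathcal P$, whose fiber over a general $Q$ has smaller dimension or is empty. So regular presentations are dense in a general fiber, and $a_u$ is unique up to column order on the whole fiber.

This last property is $\Gamma^n$-invariant, so it holds at $Q=P_\theta$ for generic $\theta$. That fiber contains $(\theta,I)$. Hence, for any model $(\theta',\mu')$ on $G$ with the same observed law, the matrix $a_u$ in the proof of Lemma 4.1 is a permutation matrix.

Finally, $\operatorname{span}_j\mu_{u,j}=E_u\subseteq\operatorname{span}_j\mu'_{u,j}$, and comparing dimensions gives equality. The coordinates of $\mu'_{u,j}$ in the basis $(\mu_{u,i})_i$ form the $j$th column of $a_u$. So the two channels agree up to a permutation. ∎

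### B.9. Proof of Proposition 4.5

Let $F$ be the true distribution function. By the Vapnik–Chervonenkis inequality, the empirical distribution function is almost surely within $O(\sqrt{\log N/N})$ of $F$. So $G$ is eventually accepted.

The distribution functions of a complete channel are linearly independent. The functions $f_{v,i}$ in Lemma 4.1 can therefore be chosen as linear combinations of constants and indicators of half-lines. Hence there is a constant $C$ such that the distribution function $F'$ of any $r$-state model on $G'$ satisfies

$$\operatorname{dist}(P_\theta,Y_{G'})\le C\,\|F-F'\|_\infty .$$

Each $Y_{G'}$ is closed and there are finitely many DAGs. So eventually every accepted $G'$ has $P_\theta\in Y_{G'}$. As in Section B.6, such a $G'$ has $\delta(G')\ge\delta(G)$, with equality only if $G'\approx G$. ∎
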